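\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent\textbf{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A short proof of Stein-type domination for exponential location
parameters with ordered scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the scale parameters of two exponential populations are known to be
ordered, each sample is useful for estimating the location of the other.
Patra, Petropoulos, Bajpai and Garg gave a Stein-type estimator that dominates
the best affine equivariant estimator (BAEE) under a bowl-shaped loss. We give a
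short proof of their theorem. All the risks involved are averages of one
function of one variable, and the shape of this function can be read from the
hypotheses of the theorem. Neither a likelihood ratio comparison nor convexity
of the loss is needed. For a loss with minimum at zero, the side condition of
the theorem turns out to be automatic and the improvement is strict at every
parameter point. The same function yields their Kubokawa-type class, without
smoothness of the multiplier, and the Stein-type estimator of the second
location parameter.

\noindent\textit{MSC2020:} 62F10, 62F30, 62C15
\end{abstract}

\section{Introduction}
A known ordering of parameters often makes standard estimators inadmissible; see
\cite{BBBB,RWD} for the general theory of order restrictions. In life testing,
for instance, one may know which of two components has the larger failure rate
and wish to estimate their guarantee times.

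For $i=1,2$, let $X_{i1},\dots,X_{in_i}$, $n_i\ge2$, be independent samples from
the densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$. The four
parameters are unknown, subject to $\eta=\sigma_1/\sigma_2\le1$. Put
$X_{i(1)}=\min_jX_{ij}$ and $T_i=\sum_j(X_{ij}-X_{i(1)})$. The four variables
\begin{equation}\label{model}
U_i=\frac{X_{i(1)}-\mu_i}{\sigma_i},\qquad V_i=\frac{T_i}{\sigma_i},\qquad i=1,2,
\end{equation}
are independent, $U_i$ is exponential with rate $n_i$, and
$V_i\sim Gamma(n_i-1,1)$. An estimator $\delta$ of $\mu_i$ has risk
$R(\delta)=EL((\delta-\mu_i)/\sigma_i)$. Our conditions on the loss are those of
\cite{PPBG}.
\begin{itemize}
\item[(C1)] $L$ is twice differentiable and, for some $t_0$, strictly decreasing
on $(-\infty,t_0]$ and strictly increasing on $[t_0,\infty)$.
\item[(C2)] The expectations involving the loss are finite and may be
differentiated under the integral sign.
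\end{itemize}
In practice $t_0=0$. Since \cite{PPBG} does not specify $t_0$, we leave it
arbitrary when estimating $\mu_1$.

The idea of improving an equivariant estimator by truncating its multiplier is
due to Stein \cite{St} and was made into a general method by Brewster and Zidek
\cite{BZ}. Vijayasree, Misra and Singh \cite{VMS} applied it to the present model
under squared error, and Bajpai, Patra and Kayal \cite{BPK} under linex loss.
For these losses the conditionally optimal multiplier has a closed form. Garg
and Misra \cite{GM} treated bivariate location families and scale families under
convex losses, ordering the conditional optima by monotone likelihood ratios.
Kubokawa \cite{Ku} obtained classes of dominating estimators from an integral
expression of the risk difference. Kourouklis \cite{Ko} has recently extended
that method to scale mixtures.

The main result of Patra, Petropoulos, Bajpai and Garg
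\cite[Theorem 2.2]{PPBG} extends the estimator of \cite{VMS} to losses
satisfying (C1) and (C2). Their proof defines a conditionally optimal multiplier
implicitly for each $\eta$ and each value of $T_2/T_1$. It compares this
multiplier with the one at $\eta=1$ through a monotone likelihood ratio and
\cite[Lemma 3.4.2]{LR}, evaluates the latter by a change of variables, and then
appeals to the bowl shape of the conditional risk. The comparison takes $L'$ to
be increasing, so as written it applies to convex losses.

We avoid the conditional optima altogether. Our proof uses two textbook facts.
First, the sum of two independent gamma variables with a common scale is
independent of their ratio. Second, a derivative with no zero in an interval has
constant sign there (Darboux's theorem). The first fact is another form of the
conditional gamma law already used in \cite{VMS,PPBG}. What we add is that it
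reduces the theorem to determining two signs, and that the hypotheses supply
both signs without calculation. The estimators themselves are those of
\cite{VMS,PPBG}.

Section \ref{s21} contains the proof. The remaining material is not needed for
it. Section \ref{s22} shows that the uniqueness of roots presupposed in the
statement always holds, and Section \ref{s23} recovers the class of
\cite[Theorem 2.7]{PPBG}. Section \ref{s3} deals with $\mu_2$ and Section
\ref{s4} with other sampling schemes.

\section{Improved estimation of $\mu_1$}
The affine equivariant estimators of $\mu_1$ are $X_{1(1)}-cT_1$. As in
\cite{PPBG}, the BAEE is $\delta_{01}=X_{1(1)}-c_0T_1$, where $c_0$ is the
unique solution of
\begin{equation}\label{c0}
E\big[V_1L'(U_1-c_0V_1)\big]=0.
\end{equation}
Its competitors have the form
\[
\delta_\phi=X_{1(1)}-\phi(W)T_1,\qquad W=T_2/T_1 .
\]
Throughout, $Z\sim Gamma(n_1+n_2-1,1)$ is independent of $U_1$ and $U_2$.

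\subsection{Improvement over the BAEE of $\mu_1$}\label{s21}
Apart from its last sentence, the following is \cite[Theorem 2.2]{PPBG}.

\begin{theorem}\label{main}
Let $b$ be the unique solution of
\begin{equation}\label{b}
EL'(U_1-bZ)=0,
\end{equation}
and suppose that
\begin{equation}\label{side}
E\big[V_1L'(U_1-bV_1)\big]\ge0 .
\end{equation}
Then $\delta_{1S}=X_{1(1)}-\min\{c_0,b(1+W)\}\,T_1$ satisfies
$R(\delta_{1S})\le R(\delta_{01})$ whenever $\sigma_1\le\sigma_2$. If $b\neq0$,
the inequality is strict at every such parameter point.
\end{theorem}

\begin{pf}
Put
\[
S=V_1+V_2,\qquad B=\frac{V_1}{S}=\frac1{1+\eta W},\qquad H(c)=EL(U_1-cS).
\]
The variables $U_1$, $S\sim Gamma(n_1+n_2-2,1)$ and $B\sim Beta(n_1-1,n_2-1)$
are independent, and $W$ is a function of $B$. Since $V_1=BS$, conditioning on
$B$ gives
\begin{equation}\label{id}
R(\delta_\phi)=EH\big(\phi(W)B\big),\qquad
E\big[V_1L'(U_1-cV_1)\,\big|\,B\big]=-BH'(cB).
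\end{equation}
Thus \eqref{side} and \eqref{c0} read
\begin{equation}\label{two}
E\big[BH'(bB)\big]\le0,\qquad E\big[BH'(c_0B)\big]=0 .
\end{equation}
Also $H'(c)=-E[SL'(U_1-cS)]=-(n_1+n_2-2)\,EL'(U_1-cZ)$, on absorbing the factor
$S$ into the gamma density. So $b$ is the only zero of $H'$, and $H'$ has
constant sign on each side of $b$.

Suppose $b>0$. As $bB<b$, the first relation in \eqref{two} shows that $H'<0$ to
the left of $b$. The second then forces $c_0>b$ and $H'>0$ to the right of $b$,
for otherwise its integrand would be negative almost surely. The two estimators
differ only on the event $\{b(1+W)<c_0\}$, which has positive probability. On
this event, since $\eta\le1$,
\begin{equation}\label{chain}
b\ \le\ b\,\frac{1+W}{1+\eta W}\ =\ b(1+W)B\ <\ c_0B ,
\end{equation}
and hence $H(b(1+W)B)<H(c_0B)$. By \eqref{id},
$R(\delta_{1S})<R(\delta_{01})$.

There remains $b\le0$, which by \eqref{b} is possible only if $t_0>0$. If $b=0$,
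then $0$ also solves \eqref{c0}, so $c_0=0$ and the estimators coincide. If
$b<0$, then $bB>b$, and the first relation in \eqref{two} gives $H'<0$ on
$(b,\infty)$. In particular $H'(0)<0$, that is,
$\int_0^\infty L'(x)e^{-n_1x}dx>0$. By (C1), this integral stays positive when
its lower limit is raised to any $s>0$, which means that $EL'(U_1+s)>0$. Taking
$s=-bZ$ contradicts \eqref{b}, so this case does not occur.
\end{pf}

Replacing $c_0$ by $\phi(W)$ in \eqref{chain} gives the general truncation
result, which covers the uniformly minimum variance unbiased estimator (UMVUE).

\begin{corollary}
In Theorem \ref{main} let $b>0$. For a measurable $\phi$, put
$\phi^*(w)=\min\{\phi(w),b(1+w)\}$. Then $R(\delta_{\phi^*})\le R(\delta_\phi)$.
The inequality is strict if $R(\delta_\phi)<\infty$ and
$P(\phi(W)>b(1+W))>0$.
\end{corollary}

\begin{remark}\label{auto}\rm
If $t_0=0$, condition \eqref{side} can be omitted. Indeed, for $c\le0$ the
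variable $U_1-cZ$ has a positive density on $(0,\infty)$ and no mass elsewhere,
so $H'(c)<0$. Therefore $b>0$ and $H'<0$ on $(-\infty,b)$. The left side of
\eqref{side} is $-E[BH'(bB)]$, which is then positive.
\end{remark}

\begin{example}\rm
For $L(t)=t^2$ we have $c_0=1/n_1^2$ and $b=1/\{n_1(n_1+n_2-1)\}$, and
$\delta_{1S}$ is the estimator of \cite{VMS}. For $L(t)=e^{at}-at-1$ with
$0\ne a<n_1$, put $\rho=n_1/(n_1-a)$. Then $c_0=(\rho^{1/n_1}-1)/a$ and
$b=(\rho^{1/(n_1+n_2-1)}-1)/a$.
\end{example}

\subsection{Uniqueness of the constants}\label{s22}
Following \cite{PPBG}, we described $c_0$ and $b$ as unique solutions. This is
no restriction, even for a nonconvex loss. The proof below is an elementary
instance of the classical sign-change argument for exponential kernels; see
\cite{Ka}.

\begin{lemma}\label{uniq}
Let $Y\sim Gamma(r,1)$ be independent of $U_1$, and suppose that
$D(c)=EL'(U_1-cY)$ has a zero $c^*$. Then $D(c)$ has the sign of $c^*-c$ for
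every real $c$.
\end{lemma}

\begin{pf}
We have $D(c)=Eg(cY)$, where
\[
g(t)=EL'(U_1-t)=n_1e^{-n_1t}\int_{-t}^\infty L'(x)e^{-n_1x}\,dx .
\]
By (C1), the last integral is positive for $t\le-t_0$ and strictly decreasing in
$t$ afterwards. Since $D$ has a zero, $g$ is not everywhere positive. Hence
$g(t)$ has the sign of $\tau-t$ for some real $\tau$.

If $\tau=0$, then $D(c)$ has the sign of $-c$ and we are done. Let $\tau\ne0$.
When $c\tau\le0$, $D(c)$ has the sign of $\tau$. So $c^*$ lies on the half-line
$c\tau>0$, where
\[
\Gamma(r)\,|c|^re^{\tau/c}D(c)
=\int_{\{t:\,t\tau>0\}}g(t)\,e^{(\tau-t)/c}\,|t|^{r-1}dt .
\]
For each $t\ne\tau$ the integrand is strictly decreasing in $c$, because $g(t)$
and $\tau-t$ have the same sign. The assertion follows.
\end{pf}

\begin{remark}\label{sign}\rm
Equations \eqref{c0} and \eqref{b} are the cases $r=n_1$ and $r=n_1+n_2-1$. If
\eqref{c0} has a solution, then $E[BH'(c_0B)]=0$, so $H'$ has a zero by
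Darboux's theorem. Thus, as soon as $c_0$ exists, $b$ exists, both are unique,
and $H'(c)$ has the sign of $c-b$. Taking $c=0$ in the lemma shows that $b$ and
$c_0$ have the same sign.
\end{remark}

\subsection{A class of improved estimators for $\mu_1$}\label{s23}
We next prove \cite[Theorem 2.7]{PPBG}. Writing the risk difference as an
integral is Kubokawa's idea \cite{Ku}. We integrate over the values of the
multiplier, so that it need not be differentiable or even continuous.

\begin{theorem}\label{class}
Suppose that
\begin{itemize}
\item[(i)] $\phi$ is nondecreasing on $(0,\infty)$ and $\phi(z)\to c_0$ as
$z\to\infty$;
\item[(ii)] $E_{\eta=1}\big[V_1L'(U_1-\phi(z)V_1)\ind\{W\le z\}\big]\le0$ for
all $z>0$.
\end{itemize}
Then $R(\delta_\phi)\le R(\delta_{01})$ for $\eta\le1$. The inequality is strict
for $\eta<1$ unless $\phi\equiv c_0$.
\end{theorem}

\begin{pf}
Let $K(c,z)=E[BH'(cB)\ind\{B\ge1/(1+z)\}]$. By \eqref{id}, condition (ii) says
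that $K(\phi(z),z)\ge0$. By Remark \ref{sign}, $H'(t)$ has the sign of $t-b$.

Suppose $b>0$. Then $K(c,z)\ge0$ requires $c>b$. We claim that
\begin{equation}\label{mono}
K(c,z)\ge0\ \Longrightarrow\ K(c',z')>0
\quad\text{if } c'\ge c,\ 0<z'\le z,\ (c',z')\ne(c,z).
\end{equation}
This is clear if $c'/(1+z')\ge b$, so assume $c'/(1+z')<b$. For $c>b$,
substituting $t=cB$ in the beta integral shows that $K(c,z)$ has the sign of
\[
\int_{c/(1+z)}^{c}H'(t)\,t^{n_1-1}\Big(1+\frac{b-t}{c-b}\Big)^{n_2-2}dt .
\]
Passing from $(c,z)$ to $(c',z')$ removes a nonempty interval on which $H'<0$
and adds only points at which $H'>0$. On the common range the integrand does not
decrease, since the nonnegative bracket decreases in $c$ for $t<b$ and increases
for $t>b$. This proves \eqref{mono}.

For $\phi(0+)<c<c_0$, let $z_c=\sup\{z:\phi(z)<c\}\in(0,\infty)$. As $H$ is
differentiable and piecewise monotone, $H'$ is integrable on $[0,c_0]$. So
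\eqref{id} and Fubini's theorem give
\[
R(\delta_{01})-R(\delta_\phi)=E\int_{\phi(W)}^{c_0}BH'(cB)\,dc
=\int_{\phi(0+)}^{c_0}K(c,\eta z_c)\,dc .
\]
For $z<z_c$ we have $\phi(z)<c$, so $K(c,z)>0$ by (ii) and \eqref{mono}. Letting
$z\uparrow z_c$ yields $K(c,z_c)\ge0$. By \eqref{mono} again,
$K(c,\eta z_c)>0$ when $\eta<1$. This proves the theorem for $b>0$.

The other cases are degenerate. If $b=0$, then $c_0=0$ and $K(c,z)<0$ for $c<0$,
so $\phi\equiv c_0$. If $b<0$, no $\phi$ satisfies (i) and (ii). To see this,
let $c=\phi(z)\le c_0<0$, so that $H'(cB)$ has the sign of $b/c-B$. Then
$K(c,z)\ge0$ requires $1/(1+z)<b/c$, and hence $E[BH'(cB)]>K(c,z)\ge0$. But
\eqref{id} and Lemma \ref{uniq} give $E[BH'(cB)]\le0$ for $c\le c_0$.
\end{pf}

\section{Improved estimation of $\mu_2$}\label{s3}
In this section $t_0=0$. Let $W^*=T_1/T_2$ and
$\delta_{2,\phi}=X_{2(1)}-\phi(W^*)T_2$. The truncation is now from below.

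\begin{theorem}\label{second}
Let $b_2$ be the unique solution of $EL'(U_2-b_2Z)=0$. For a measurable $\phi$,
put $\phi^*(w)=\max\{\phi(w),b_2(1+w)\}$. Then
$R(\delta_{2,\phi^*})\le R(\delta_{2,\phi})$ whenever $\sigma_1\le\sigma_2$. The
inequality is strict if $\phi$ is constant, as it is for the BAEE, the UMVUE and
the unrestricted maximum likelihood estimator.
\end{theorem}

\begin{pf}
Let $H_2(c)=EL(U_2-cS)$ and $B^*=V_2/S=1/(1+W^*/\eta)$. As in \eqref{id},
$R(\delta_{2,\phi})=EH_2(\phi(W^*)B^*)$. The derivative $H_2'$ vanishes only at
$b_2$ and, as in Remark \ref{auto}, is negative on $(-\infty,0]$. So $b_2>0$ and
$H_2$ is strictly decreasing on $(-\infty,b_2]$. Where the two estimators
differ,
\[
\phi(W^*)B^*<\phi^*(W^*)B^*=b_2\,\frac{1+W^*}{1+W^*/\eta}\le b_2 .
\]
Apply $H_2$ and take expectations. If $\phi$ is constant, the estimators differ
with positive probability, because $W^*$ is unbounded.
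\end{pf}

\begin{remark}\rm
For the BAEE, this result is stated in \cite[Theorem 3.2]{PPBG} under the
proviso $E[V_2L'(U_2-b_2V_2)]\le0$. When $t_0=0$, this expectation equals
$-E[B^*H_2'(b_2B^*)]>0$, so the proviso cannot hold. Theorem \ref{second} shows
that it can simply be deleted.
\end{remark}

\section{Application to special sampling schemes}\label{s4}
The proofs use only the independence and the distributional forms in
\eqref{model}. They never use the link between the rate of $U_i$ and the shape
of $V_i$. Under ordinary or progressive type-II censoring with $r_i\ge2$
observed failures, take $T_i$ to be the total time on test after the first
failure. For $r_i\ge2$ upper records, replace $X_{i(1)}$ by the first record and
$T_i$ by the last record minus the first. In each case
$V_i\sim Gamma(r_i-1,1)$ is independent of the exponential variable $U_i$, whose
rate is $n_i$ under censoring and $1$ for records. All three theorems therefore
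hold with $Z\sim Gamma(r_1+r_2-1,1)$.

\section{Conclusion}
Once the risk is written as $EH(\phi(W)B)$, the Stein-type theorem of
\cite{PPBG} follows from the two relations \eqref{two} and the inequality
$1+\eta W\le1+W$. This covers every loss satisfying (C1) and (C2), convex or
not. The same representation gives the Kubokawa-type class for $\mu_1$ and the
Stein-type estimator of $\mu_2$. We have not considered the other topics of
\cite{PPBG}, namely estimators that use both sample minima, the Kubokawa-type
class for $\mu_2$, generalized Bayes properties and Pitman closeness.

\end{document}
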